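# Kernel alignment and sharp recovery threshold of block models with deep neural priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in a graph of bounded average degree whose two communities are computed from observed node attributes by an unknown deep random network. First, we give a polynomial-time algorithm that applies to arbitrary labels and succeeds whenever a given kernel is sufficiently aligned with them. It extends the Kesten–Stigum bound to every label prior with a bounded second-moment matrix. Second, we prove that this algorithm reaches the information-theoretic threshold for networks of any fixed depth and proportional widths, with attributes drawn from a general Lipschitz generative model. The lower bound rests on a linearisation of deep networks with superexponentially small failure probability. The threshold is explicit, and we use it to quantify how depth and partial knowledge of the weights change the value of the attributes.

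## 1 Introduction

Learning on graphs usually combines edges with node attributes, and a basic question is how much weaker the graph signal may be when attributes are available. Sharp answers are known when the attributes form a Gaussian mixture generated from the labels [6, 7, 8]. Duranthon and Zdeborová [1] proposed the opposite mechanism, the *neural-prior stochastic block model*, in which a deep network computes the labels from the attributes. The attributes alone then do not identify the communities, and help only by correlating the labels of different nodes.

The analysis in [1] is restricted to a perceptron on $n$ isotropic Gaussian attribute vectors of dimension $d$. For this case the cavity method predicts a transition at $\lambda^2(1+\frac{4}{\pi^2}\frac nd)=1$, where $\lambda$ is the signal-to-noise ratio of the graph. To our knowledge, no threshold has been proved or predicted for networks with hidden layers, or for non-Gaussian attributes. We determine the threshold in the presence of both. Our **main contributions** are the following.

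- In Section 3 we show that two independent, typical deep networks are correlated only through their linear parts, except with probability smaller than every exponential in $n$ (Theorem 3.2).

- In Section 4.1 we prove a recovery criterion that needs no model for the labels (Theorem 4.1). For any prior whose second-moment matrix $K$ is known and has bounded norm, it gives polynomial-time weak recovery when $\lambda^2\operatorname{tr}(K^2)/n$ stays above one.

- In Section 4.2 we prove that the deep model has its statistical and computational threshold at
$$\lambda^2\Big(1+\frac{4}{\pi^2}\,\frac{n\operatorname{tr}\Omega^2}{(\operatorname{tr}\Omega)^2}\prod_{\ell=1}^L\kappa_\ell^4\Big)=1$$
(Theorem 4.4). Here $\Omega$ is the second-moment matrix of the attributes and $\kappa_\ell$ is the first Hermite coefficient of the $\ell$-th activation. Section 5 gives the threshold when some layers are revealed.

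### Related work

*Sparse block models* without attributes have their transition at the Kesten–Stigum value $\lambda^2=1$, as predicted in [2] and proved in [3, 4]. For Gaussian mixture attributes, the threshold was conjectured in [6], proved in [7] and extended to several graphs in [8]. The algorithms of [7, 8] count paths designed for that model, following [5]. We also count paths and use colour coding [15], but the paths alternate with an arbitrary deterministic kernel.

*Generative priors* for dense spiked matrices were studied in [9, 10], with a known generator. The idea of multiplying the data by the prior covariance appears in the spectral method of [9], whose transition is proved there for linear generators. The linearised algorithm of [1] contains the perceptron case of the kernel that we use.

*Linearisation of deep random networks*, through Hermite expansions and regularity properties passed from layer to layer, was developed for spectral problems in [11, 12]. We use this technique in Proposition 3.1(a,b). The equivalence with a noisy linear model in Bayes-optimal supervised learning was conjectured in [13] and proved for Gaussian inputs in [14]. Our lower bound needs a large deviation version, for non-Gaussian inputs.

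*Second moment methods* relating inference to the overlap of two prior samples, including conditioning on typical samples, are developed in [17, 18]. Proposition 4.3 is a variant of these arguments.

## 2 Setting & preliminaries

Fix known parameters $c>0$ and $|\lambda|\le\sqrt c$. Given labels $v\in\{\pm1\}^n$, the graph has independent edges with
$$P(A_{ij}=1)=\frac{c+\lambda\sqrt c\,v_iv_j}{n},\qquad i<j. \tag{1}$$
As in [7], an estimator $\hat v\in[-1,1]^n$ achieves *weak recovery* if $\liminf_n \mathbb E|\hat v\cdot v|/n>0$.

Node $i$ has attributes $x_i=h_0(z_i)\in\mathbb R^d$, where the $z_i\sim\mathcal N(0,I_p)$ are independent and $p$ is arbitrary. We set $X=(x_1,\dots,x_n)$ and $k_0=d$. The labels are generated by
$$h_\ell=\sigma_\ell\Big(\frac{W_\ell h_{\ell-1}}{\sqrt{k_{\ell-1}}}\Big)\in\mathbb R^{k_\ell},\qquad g=\frac{a\cdot h_L}{\sqrt{k_L}},\qquad v_i=\operatorname{sign}g(z_i), \tag{2}$$
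with $\operatorname{sign}0=1$. The weights $\theta=(W_1,\dots,W_L,a)$ have independent $\mathcal N(0,1)$ entries and are independent of the $z_i$. We observe $(X,A)$ but not $\theta$.

**Definition 2.1.** A map $h:\mathbb R^p\to\mathbb R^k$ is *$\Lambda$-regular* if it is $\Lambda$-Lipschitz and, for $z\sim\mathcal N(0,I_p)$,
$$|\mathbb E_z h|\le\Lambda,\qquad \big|\mathbb E_z|h|^2-k\big|\le\Lambda\sqrt k .$$

**Assumption 2.2.** The depth $L\ge0$, the activations and the constant $\Lambda$ are fixed as $n\to\infty$, and:

1. $h_0$ is $\Lambda$-regular, and $\Omega:=\mathbb E xx^\top$ satisfies $n\operatorname{tr}\Omega^2/d^2\to\omega$.
2. $n/\Lambda\le k_\ell\le\Lambda n$ for $0\le\ell\le L$.
3. Each $\sigma_\ell$ is Lipschitz, with $\mathbb E\sigma_\ell(\xi)=0$ and $\mathbb E\sigma_\ell(\xi)^2=1$ for $\xi\sim\mathcal N(0,1)$.

The map $h_0$ need not be random, and may for instance be a trained generator. The activations may be tanh or ReLU after centring and scaling. We define
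$$\kappa_\ell:=\mathbb E\,\xi\sigma_\ell(\xi)\in[-1,1],\qquad \kappa:=\prod_{\ell=1}^L\kappa_\ell,\qquad \beta:=\frac{2\kappa^2}{\pi},\qquad \chi:=1+\beta^2\omega. \tag{3}$$

### 2.1 Background on Gaussian analysis

**Concentration:** A $\Lambda$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{y(f-\mathbb Ef)}\le e^{\Lambda^2y^2/2}$ for all real $y$. We also use the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$.

**Wiener chaos:** Let $J_q$ be the projection on the span of the Hermite polynomials of total degree $q$, called the $q$-th chaos. Then
$$\sum_q q\|J_qf\|_2^2=\mathbb E|\nabla f|^2,\qquad \|J_qf\|_8\le7^{q/2}\|J_qf\|_2 .$$
For $F$ in a chaos of order $q\geq1$, the cumulant $\mathcal C_4(F):=\mathbb EF^4-3(\mathbb EF^2)^2$ is non-negative [21].

**Theorem 2.3** (Fourth moment theorem [19, 20]; see [21, Ch. 5–6]). *Fix $q_1,\dots,q_r\ge1$ and let $F_n^i$ lie in the $q_i$-th chaos. Suppose that the covariance matrix of $(F_n^1,\dots,F_n^r)$ converges to $\Gamma$ and that $\mathcal C_4(F_n^i)\to0$ for each $i$. Then this vector converges in law to $\mathcal N(0,\Gamma)$.*

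### 2.2 Notation

- $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ are the Euclidean, operator, Frobenius and $L^q$ norms.
- For functions of $z$, $\operatorname{Var}$ and $\operatorname{Cov}$ are taken over $z$ at fixed weights. We write $x=h_0(z)$ and $\Sigma=\operatorname{Cov}(x)$. Since $|\mathbb Ex|\le\Lambda$, we have $\operatorname{tr}\Sigma/d\to1$ and $n\operatorname{tr}\Sigma^2/d^2\to\omega$.
- $C$ is a constant depending only on the fixed parameters, and $o_P(1)$ tends to zero in probability.

## 3 Linearisation of the deep prior

We start with one layer. Let $h:\mathbb R^p\to\mathbb R^k$ be $\Lambda$-regular, let $W\in\mathbb R^{k^+\times k}$ be standard Gaussian, and let $k,k^+,\sigma$ be as in Assumption 2.2. Put
$$h^+=\sigma(Wh/\sqrt k),\qquad \kappa_\sigma=\mathbb E\,\xi\sigma(\xi),\qquad\rho(y)=\sigma(y)-\kappa_\sigma y,\qquad \omega(h)=\frac{n\|\mathbb E_zhh^\top\|_F^2}{k^2}.$$
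We call $u\in\mathbb R^{k^+}$ *flat* if $\sum_ju_j^4\le4/k^+$ and $|\sum_ju_j|\le n^{1/4}$. A flat vector has $|u|^2\le2$.

**Proposition 3.1** (One layer). *Let $u$ be deterministic and flat, and set $r=u\cdot\rho(Wh/\sqrt k)$. Uniformly in $h$ and $u$:*

*(a) For a constant $\Lambda'$, the map $h^+$ is $\Lambda'$-regular with probability $1-o(1)$.*

*(b) $\omega(h^+)=\kappa_\sigma^4\,\omega(h)+n/k^++o_P(1)$.*

*(c) For every $\epsilon>0$, uniformly in deterministic functions $\psi$ of $z$ with $\operatorname{Var}\psi\le1$,*
$$\tfrac1n\log P_W\big(|\operatorname{Cov}(r,\psi)|>\epsilon\big)\to-\infty .$$

*(d) $\mathbb E_W|\operatorname{Cov}(r,x)|^2\le Cn^{-1/2}$.*

To apply this to the whole network, define
$$u_L=a/\sqrt{k_L},\qquad u_{\ell-1}=W_\ell^\top u_\ell/\sqrt{k_{\ell-1}} .$$
Splitting each activation as $\sigma_\ell(y)=\kappa_\ell y+\rho_\ell(y)$ gives the exact identity
$$g=\kappa\,u_0\cdot x+\sum_{\ell=1}^L\Big(\prod_{j>\ell}\kappa_j\Big)r_\ell,\qquad r_\ell=u_\ell\cdot\rho_\ell\Big(\frac{W_\ell h_{\ell-1}}{\sqrt{k_{\ell-1}}}\Big). \tag{4}$$
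The matrix $W_\ell$ is independent of $(u_\ell,h_{\ell-1})$, so the proposition applies conditionally to each $r_\ell$.

**Theorem 3.2** (Deep networks). *Let Assumption 2.2 hold.*

*(a) There are sets $\mathcal G$ of weights, with $P(\theta\in\mathcal G)\to1$, for which the following holds. Let $\theta'$ be an independent copy of $\theta$, and put $\bar R=\mathbb E_z[\operatorname{sign}g\,\operatorname{sign}g']$. For every $\epsilon>0$,*
$$\tfrac1n\log P\Big(\theta,\theta'\in\mathcal G,\ \big|\sin(\tfrac\pi2\bar R)-\kappa^2u_0^\top\Sigma u_0'\big|>\epsilon\Big)\to-\infty .$$

*(b) $\mathbb E_z\operatorname{sign}g=o_P(1)$ and $\frac nd\big|\mathbb E_z[x\operatorname{sign}g]\big|^2\ge\beta\omega-o_P(1)$.*

Both results are proved in App. A.

**Remark 3.3.** The lower bound weights a pair of networks by a factor as large as $e^{\lambda^2n/2}$, so a linearisation valid with probability $1-o(1)$ would not suffice. It also requires $\mathcal G$ to constrain each network separately. Theorem 2.3 makes this possible, because it derives joint normality from conditions on the individual components.

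## 4 The recovery threshold

We first treat arbitrary labels and then return to the model (2).

### 4.1 Arbitrary labels

For a symmetric matrix $K$ and $v\in\{\pm1\}^n$, set
$$\gamma=\frac{v^\top Kv}{n},\qquad \tau=\frac{\operatorname{tr}K^2}{n},\qquad \zeta=\frac1n\Big|\sum_iv_i(K^2)_{ii}\Big| .$$
The ratio $\gamma^2/\tau$ is $n$ times the squared kernel–target alignment of [16]. The term $\zeta$ measures an imbalance between the communities, and is negligible in our applications.

**Theorem 4.1** (Alignment criterion). *Fix $M\ge1$ and $\delta\in(0,1)$. There are $\epsilon_0>0$ and a randomised polynomial-time algorithm with the following property for all large $n$. Let $v$ and $K$ be deterministic, with $\|K\|\le M$, $\gamma\ge1/M$ and*
$$\lambda^2\gamma^2\ge(1+\delta)(\tau+\zeta). \tag{5}$$
*Given $K$ and a graph drawn from (1), the algorithm returns $\hat v\in[-1,1]^n$ such that $|\hat v\cdot v|\ge\epsilon_0n$ with probability at least $1-\delta$.*

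The algorithm splits the edges at random into $O(\log n)$ graphs. It averages products in which $K$ alternates with distinct centred adjacency matrices, and rounds the result. Time is counted in arithmetic operations, and its exponent depends on $\delta$.

**Corollary 4.2** (Arbitrary priors). *Let $v$ have any law on $\{\pm1\}^n$ for which $K=\mathbb Evv^\top$ has bounded norm. If $\liminf\lambda^2\operatorname{tr}(K^2)/n>1$, then weak recovery is possible in polynomial time given $K$.*

Since $\operatorname{tr}(K^2)/n=1+\frac1n\sum_{i\ne j}K_{ij}^2$, an extensive amount of squared correlation allows recovery below the Kesten–Stigum value. Side information that is independent of the graph given $v$ is covered by using the conditional law of $v$. The proofs are in App. B.

### 4.2 Deep neural priors

Impossibility will follow from a tail bound on the overlap of two prior samples.

**Proposition 4.3.** *Let $v=v(\theta,Z)$ for arbitrary independent random elements $\theta$ and $Z$, and let the graph follow (1) given $(\theta,Z)$. For an independent copy $\theta'$, put $R=v(\theta,Z)\cdot v(\theta',Z)/n$. Suppose that $P(\theta\in\mathcal G)\to1$ and that, for some $\chi>0$,*
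$$\limsup_n\tfrac1n\log P\big(\theta,\theta'\in\mathcal G,\ |R|\ge y\big)\le-\frac{y^2}{2\chi}\qquad\text{for all }y\in(0,1]. \tag{6}$$
*If $\lambda^2\chi<1$, then $\mathbb E|\hat v\cdot v|/n\to0$ for every estimator based on $(Z,A)$.*

Theorem 3.2 lets us verify (5) and (6) with the same constant.

**Theorem 4.4** (Sharp threshold). *Consider the model (1)–(2) under Assumption 2.2, with $\chi$ as in (3).*

*(i) If $\lambda^2\chi>1$, weak recovery is possible in polynomial time. It is achieved by the algorithm of Theorem 4.1 with*
$$K_{ii}=1,\qquad K_{ij}=\beta\,\frac{x_i\cdot x_j}{d}\quad(i\neq j). \tag{7}$$

*(ii) If $\lambda^2\chi<1$, then $\mathbb E|\hat v\cdot v|/n\to0$ for every estimator, even one that knows $h_0$ and observes $z_1,\dots,z_n$.*

Proposition 4.3 and Theorem 4.4 are proved in App. C. For $L=0$ and $x\sim\mathcal N(0,I_d)$, the threshold agrees with the prediction in [1, eq. (29)].

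## 5 Depth and revealed layers

The network enters the threshold only through $\kappa$, and the attribute law only through the effective dimension $(\operatorname{tr}\Omega)^2/\operatorname{tr}\Omega^2$. Each non-linear layer multiplies the gain $\chi-1$ by $\kappa_\ell^4<1$, whatever its width. For the normalised ReLU, $\kappa_\ell^2=\pi/(2\pi-2)$. With $\Omega=I_d$ and $n=10d$, the critical value of $|\lambda|$ is then about $0.44$, $0.56$ and $0.78$ for $L=0$, $1$ and $3$.

Widths do matter once weights are known, as when the labels are computed on top of a public encoder.

**Corollary 5.1.** *Suppose in addition that $W_1,\dots,W_{L_0}$ are observed, for some $L_0\le L$, and that $n/k_\ell\to\alpha_\ell$. Then weak recovery is possible in polynomial time if $\lambda^2\chi_{L_0}>1$ and impossible if $\lambda^2\chi_{L_0}<1$, where*
$$\chi_{L_0}=1+\frac4{\pi^2}\Big(\omega\prod_{j=1}^L\kappa_j^4+\sum_{\ell=1}^{L_0}\alpha_\ell\prod_{j=\ell+1}^L\kappa_j^4\Big).$$

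*Proof.* By Proposition 3.1(a,b), on events of probability $1-o(1)$ the map $h_{L_0}$ is regular and $\omega(h_{L_0})\to\omega_{L_0}$, where $\omega_0=\omega$ and $\omega_\ell=\kappa_\ell^4\omega_{\ell-1}+\alpha_\ell$. Fix any sequence of revealed weights in these events. Apply Theorem 4.4 to the remaining layers, with $h_{L_0}$ as the attribute map. The new attributes can be computed from $X$, and part (ii) covers estimators that also see $X$. ∎

Every revealed layer adds a non-negative term, which is larger when the layer is narrow.

## 6 Conclusion

We located the weak recovery threshold of the sparse block model with a deep neural prior, and showed that there is no statistical–computational gap. A linear kernel attains the threshold at every depth. The algorithm also applies to label priors with no network structure. We have not determined the behaviour at $\lambda^2\chi=1$, the optimal overlap above the threshold, or the threshold for more than two communities.

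## A Linearisation

### A.1 Regular maps

Let $h$ be $\Lambda$-regular. The Poincaré inequality gives, for every matrix $B$,
$$\|\mathbb E_zhh^\top\|\le2\Lambda^2,\qquad \operatorname{Var}(h^\top Bh)\le\Lambda^2\,\mathbb E_z|(B+B^\top)h|^2\le C\|B\|_F^2 . \tag{8}$$

Let $\tilde h=h(\tilde z)$ be an independent copy. Put $s=|h|/\sqrt k$ and $\tilde s=|\tilde h|/\sqrt k$. Let $t$ be the cosine between $h$ and $\tilde h$, with $t=0$ if either vanishes, so that $h\cdot\tilde h/k=s\tilde st$. For every fixed $q$,
$$\|s-1\|_q+\|t\|_q\le C_qn^{-1/2}. \tag{9}$$
The bound on $s$ is Gaussian concentration of $|h|$. Given $\tilde h$, the function $h\cdot\tilde h$ has Lipschitz constant and absolute mean at most $\Lambda|\tilde h|$, so $\|h\cdot\tilde h\|_q\le C_q\sqrt n$. The bound on $t$ then follows from $|t|\le4|h\cdot\tilde h|/k+2|s-1|+2|\tilde s-1|$.

For a Lipschitz function $f$, write $f_q(s)=\mathbb E[f(s\xi)\mathrm{He}_q(\xi)]/\sqrt{q!}$. By Parseval's identity,
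$$\sum_q(f_q(s)-f_q(1))^2\le C(s-1)^2,\qquad\sum_qf_q(s)^2\le C(1+s)^2. \tag{10}$$
For $w\sim\mathcal N(0,I_k)$, orthogonality of the Hermite polynomials gives
$$\mathbb E_w\Big[f\Big(\frac{w\cdot h}{\sqrt k}\Big)f\Big(\frac{w\cdot\tilde h}{\sqrt k}\Big)\Big]=\sum_{q\ge0}f_q(s)f_q(\tilde s)\,t^q . \tag{11}$$
Finally, (8) shows that
$$w\mapsto f(w\cdot h/\sqrt k)\in L^2(z)\quad\text{is }Cn^{-1/2}\text{-Lipschitz}. \tag{12}$$

### A.2 Proof of Proposition 3.1

Let $w_j$ be the rows of $W$.

**(a)** With probability $1-o(1)$ we have $\|W\|\le C\sqrt n$, and then $h^+$ is $C$-Lipschitz. Set $\mu_i(w)=\mathbb E_z[\sigma(w\cdot h/\sqrt k)^i]$ for $i=1,2$. By (9) and (10),
$$\mathbb E_w\mu_1=O(n^{-1/2}),\qquad \mathbb E_w\mu_2=1+O(n^{-1/2}).$$
By (12), $\mu_1$ and $\sqrt{\mu_2}$ are $Cn^{-1/2}$-Lipschitz. Hence $\mathbb E_w\mu_1^4\le Cn^{-2}$ and $\operatorname{Var}_w\mu_2\le C/n$.

It follows that $|\mathbb E_zh^+|^2=\sum_j\mu_1(w_j)^2$ has mean $O(1)$ and variance $O(1/n)$. Likewise, $\mathbb E_z|h^+|^2=\sum_j\mu_2(w_j)$ has mean $k^++O(\sqrt n)$ and variance $O(1)$. Chebyshev's inequality gives the claim.

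**(b)** Put $V=\sigma(w\cdot h/\sqrt k)\,\sigma(w\cdot\tilde h/\sqrt k)$. Since $\omega(h^+)=n\,\mathbb E_{z,\tilde z}(h^+\cdot\tilde h^+/k^+)^2$, independence of the rows yields
$$\mathbb E_W\,\omega(h^+)=n\Big(1-\frac1{k^+}\Big)\mathbb E_{z,\tilde z}(\mathbb E_wV)^2+\frac n{k^+}\,\mathbb E_{z,\tilde z}\mathbb E_wV^2 .$$
The zeroth Hermite coefficient of $\sigma$ vanishes. By (9)–(11), $\mathbb E_wV$ therefore equals $\kappa_\sigma^2\,h\cdot\tilde h/k$ up to an error of $L^2$ norm $O(1/n)$. The first term is thus $\kappa_\sigma^4\omega(h)+o(1)$.

Next, $\mathbb E_wV^2$ is a continuous function of $(s,\tilde s,t)$. It is at most $C(1+s)^2(1+\tilde s)^2$ and equals $1$ at $(1,1,0)$. By (9), the second term is $n/k^++o(1)$.

For concentration, note that $N(W):=\|\mathbb E_zh^+h^{+\top}\|_F^{1/2}$ is the Schatten 4-norm of the operator $b\mapsto b\cdot h^+$ from $\mathbb R^{k^+}$ to $L^2(z)$. This norm is dominated by the Hilbert–Schmidt norm, so (12) shows that $N$ is $Cn^{-1/2}$-Lipschitz in $W$. Since $\mathbb EN^4=O(n)$, Gaussian concentration gives $N^4/n-\mathbb EN^4/n=o_P(1)$, as required.

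**(c)** We may assume $\mathbb E_z\psi=0$. Then
$$\operatorname{Cov}(r,\psi)=\sum_ju_jF(w_j),\qquad F(w)=\mathbb E_z[\rho(w\cdot h/\sqrt k)\,\psi].$$
We claim that
$$\operatorname{Lip}F\le Cn^{-1/2},\qquad|\mathbb E_wF|\le Cn^{-1/2},\qquad\operatorname{Var}_wF\le Cn^{-3/2}. \tag{13}$$

Take $f=\rho$ in (10)–(12), so that $f_0(1)=f_1(1)=0$. The first bound is (12). The second follows from $\mathbb E_wF=\mathbb E_z[f_0(s)\psi]$ and (9)–(10). For the third, (11) gives
$$\operatorname{Var}_wF=\mathbb E_{z,\tilde z}\Big[\psi(z)\psi(\tilde z)\sum_{q\ge1}f_q(s)f_q(\tilde s)t^q\Big].$$
By (9) and (10), the term $q=1$ and the sum over $q\ge3$ have $L^2$ norm $O(n^{-3/2})$. The term $q=2$ equals $f_2(1)^2(h\cdot\tilde h/k)^2$ up to an error of the same size. Therefore
$$\operatorname{Var}_wF\le Ck^{-2}\|\mathbb E_z[\psi\,hh^\top]\|_F^2+Cn^{-3/2}.$$
By (8), $\|\mathbb E_z[\psi hh^\top]\|_F=\sup_{\|B\|_F=1}\operatorname{Cov}(\psi,h^\top Bh)\le C$. This proves (13).

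Let $Y=\sqrt n\,(F-\mathbb E_wF)$. Gaussian concentration gives $\log\mathbb Ee^{yY}\le Cy^2$ for all $y$. For $|y|\le b$, the variance bound improves this to
$$\log\mathbb Ee^{yY}\le\tfrac12y^2\,\mathbb E[Y^2e^{b|Y|}]\le\tfrac12y^2\|Y\|_2\,\|Ye^{b|Y|}\|_2\le C_b\,y^2n^{-1/4}.$$
Hence $\log\mathbb Ee^{yY}\le C_by^2n^{-1/4}+Cy^4/b^2$ for all $y$ and all $b>0$. Fix a real $\eta$ and sum this bound over $y=\eta\sqrt n\,u_j$. By flatness,
$$\log\mathbb E\exp\Big(\eta n\sum_ju_j\big(F(w_j)-\mathbb E_wF\big)\Big)\le2C_b\eta^2n^{3/4}+C\eta^4n/b^2 .$$
As $b$ is arbitrary, the left side is $o(n)$. Moreover, $|\sum_ju_j\,\mathbb E_wF|\le Cn^{-1/4}$. Chernoff's inequality now bounds the probability in (c) by $2e^{-|\eta|\epsilon n+o(n)}$, for every fixed $\eta$.

**(d)** Let $F_i$ be the function $F$ associated with the $i$-th coordinate of $x-\mathbb Ex$. Then
$$\mathbb E_W|\operatorname{Cov}(r,x)|^2=|u|^2\sum_{i\le d}\operatorname{Var}_wF_i+\Big(\sum_ju_j\Big)^2\sum_{i\le d}(\mathbb E_wF_i)^2 .$$
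The first sum is $O(n^{-1/2})$ by (13). Applying (13) to $\psi=b\cdot(x-\mathbb Ex)/\Lambda$ for all unit vectors $b$ gives $\sum_i(\mathbb E_wF_i)^2\le C/n$. Flatness completes the proof. ∎

### A.3 Joint normality

For a function $f$ of $z$, define
$$\Delta(f)=|\mathbb E_zf|+\sum_{q\ge1}2^{-q}\min\{1,\mathcal C_4(J_qf)\}.$$

**Lemma A.1.** *Let $h:\mathbb R^p\to\mathbb R^k$ be $\Lambda$-Lipschitz with $|\mathbb E_zh|\le\Lambda$, and let $a\sim\mathcal N(0,I_k)$. Then $\mathbb E_a\Delta(a\cdot h/\sqrt k)\to0$ as $k\to\infty$, uniformly in $p$ and $h$.*

*Proof.* The mean contributes at most $\Lambda/\sqrt k$. Fix $q\geq1$ and set $H=J_qh$ and $Y=|H|/\sqrt k$. By Jensen's inequality,
$$0\le\mathbb E_a\,\mathcal C_4(a\cdot H/\sqrt k)\le3\,\mathbb EY^4-3(\mathbb EY^2)^2=3\operatorname{Var}(Y^2).$$
Since the cumulant is non-negative, it suffices to show that $\operatorname{Var}(Y^2)\to0$.

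Let $Uf(z)=\mathbb E_{\tilde z}f(z/2+\sqrt3\,\tilde z/2)$. This operator multiplies the $j$-th chaos by $2^{-j}$ and does not increase Lipschitz constants. Given $\epsilon>0$, the Weierstrass theorem provides a polynomial $Q$ with $|Q(2^{-j})-1_{j=q}|\le\epsilon$ for all $j\ge0$. The map $Q(U)h$ is $C_{\epsilon,q}$-Lipschitz, and
$$\mathbb E|H-Q(U)h|^2\le\epsilon^2\,\mathbb E|h|^2\le C\epsilon^2k .$$
Thus $\sqrt{\operatorname{Var}Y}\le C_{\epsilon,q}k^{-1/2}+C\epsilon$, so $\operatorname{Var}Y\to0$.

Hypercontractivity in each coordinate gives $\|Y^2\|_4\le7^q\,\mathbb E|h|^2/k\le C_q$. With an independent copy $\tilde Y$,
$$2\operatorname{Var}(Y^2)=\mathbb E(Y^2-\tilde Y^2)^2\le\|Y-\tilde Y\|_2\,\|(Y+\tilde Y)^3\|_2\to0. \qquad∎$$

**Lemma A.2.** *Let $f_n,f_n'$ have bounded Lipschitz constants, with $\Delta(f_n)+\Delta(f_n')\to0$ and $\operatorname{Var}f_n\to1$. Then*
$$\mathbb E_z\operatorname{sign}f_n\to0,\qquad \mathbb E_z[f_n'\operatorname{sign}f_n]-\sqrt{2/\pi}\,\operatorname{Cov}(f_n,f_n')\to0 .$$
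*If also $\operatorname{Var}f_n'\to1$, then*
$$\sin\big(\tfrac\pi2\,\mathbb E_z[\operatorname{sign}f_n\operatorname{sign}f_n']\big)-\operatorname{Cov}(f_n,f_n')\to0 .$$

*Proof.* Every subsequence has a further subsequence along which the covariance matrix of $(J_qf_n,J_qf_n')$ converges for each $q$. By Theorem 2.3, the components of orders $1,\dots,q_0$ converge jointly to a Gaussian vector. The higher components have total squared norm at most $C/q_0$, and the means tend to zero. Hence $(f_n,f_n')$ converges along this subsequence to a centred Gaussian pair, and its covariance converges to that of the pair.

The stated identities are exact for the limit. They transfer because sign is almost surely continuous at a variable of law $\mathcal N(0,1)$, and because $f_n'$ is bounded in $L^2$. ∎

### A.4 Proof of Theorem 3.2

Given $u_\ell$, the vector $u_{\ell-1}$ has law $\mathcal N(0,|u_\ell|^2I/k_{\ell-1})$. Thus $|u_\ell|^2=1+O_P(n^{-1/2})$ for all $\ell$, and all $u_\ell$ are flat with probability $1-o(1)$. By Proposition 3.1(a), all $h_\ell$ are $\Lambda'$-regular with probability $1-o(1)$, for some constant $\Lambda'$. Conditionally on such an $h_L$, Lemma A.1 gives $\Delta(g)=o_P(1)$. Also $\operatorname{Var}g=a^\top\operatorname{Cov}(h_L)a/k_L=1+o_P(1)$.

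Let $\mathcal G$ be the set on which all $h_\ell$ are $\Lambda'$-regular, all $u_\ell$ are flat, and
$$\Delta(g)+|\operatorname{Var}g-1|\le\epsilon_n .$$
If $\epsilon_n\to0$ slowly enough, then $P(\theta\in\mathcal G)\to1$. On $\mathcal G$, the function $g=u_L\cdot h_L$ is $C$-Lipschitz.

**(a)** Lemma A.2 applies to every sequence of pairs in $\mathcal G$. Therefore $\sin(\frac\pi2\bar R)-\operatorname{Cov}(g,g')\to0$ uniformly over these pairs. Next,
$$\operatorname{Cov}(g,g')-\kappa^2u_0^\top\Sigma u_0'=\operatorname{Cov}(g-\kappa u_0\cdot x,\;g')+\kappa\operatorname{Cov}(u_0\cdot x,\;g'-\kappa u_0'\cdot x).$$
By (4), the first term is at most $\sum_\ell|\operatorname{Cov}(r_\ell,g')|$ in absolute value.

For the $\ell$-th summand, condition on $\theta'\in\mathcal G$ and on all weights of $\theta$ except $W_\ell$. This fixes $g'$, $h_{\ell-1}$ and $u_\ell$. The event $\theta\in\mathcal G$ is empty unless $h_{\ell-1}$ is regular and $u_\ell$ is flat, and in that case Proposition 3.1(c) applies with $\psi=g'/C$. The second term is treated in the same way, with the networks exchanged and $\psi=u_0\cdot x/C$. A union bound over the $2L$ summands proves (a).

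**(b)** The first assertion follows from Lemma A.2. For the second, set $f=u_0\cdot\Sigma x$. The vector $u_0$ is a $\mathcal N(0,I/d)$ vector times a scalar $1+o_P(1)$. Lemma A.1, applied to $\Sigma h_0$, therefore gives $\Delta(f)=o_P(1)$.

By (4) and Proposition 3.1(d), $\operatorname{Cov}(g,f)=\kappa|\Sigma u_0|^2+o_P(1)$. Lemma A.2 then yields
$$\Sigma u_0\cdot\mathbb E_z[x\operatorname{sign}g]=\sqrt{2/\pi}\,\kappa\,|\Sigma u_0|^2+o_P(1).$$
Here $|\Sigma u_0|^2=\operatorname{tr}\Sigma^2/d+o_P(1)$, and $\operatorname{tr}\Sigma^2/d$ is bounded above and away from zero. The Cauchy–Schwarz inequality gives $|\mathbb E_z[x\operatorname{sign}g]|^2\ge\beta\operatorname{tr}\Sigma^2/d-o_P(1)$. Multiplying by $n/d$ finishes the proof. ∎

## B The alignment criterion

Sections B.1–B.4 prove Theorem 4.1. Constants depend only on $c,\lambda,M,\delta$, and we write $\bar v=v/\sqrt n$.

### B.1 Reduction to independent matrices

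Let $p_\pm=(c\pm\lambda\sqrt c)/n$. Define $c_n\to c$ and $\lambda_n\to\lambda$ by
$$\mu_\pm:=\frac{p_\pm}{1-p_\pm}=\frac{c_n\pm\lambda_n\sqrt{c_n}}{n}.$$
Consider the multigraph with adjacency matrix $N+N^\top$, where the $N_{ij}$, $(i,j)\in[n]^2$, are independent Poisson variables with means $\mu_{v_iv_j}/2$. Conditioned on having no loops or multiple edges, it has exactly the law (1). This event has probability
$$e^{-n\mu_+/2}\prod_{i<j}e^{-\mu_{v_iv_j}}(1+\mu_{v_iv_j})\ge1/C .$$
Second moment bounds for the multigraph therefore hold for (1) up to a constant factor. We work with the multigraph until the rounding step.

Choose an integer $C_0\geq2$ such that
$$\varrho:=\frac1{(1-1/C_0)(1+\delta/2)}<1,$$
and set $t=\lceil2\log n/\log(1/\varrho)\rceil$ and $m=C_0t$. Give each edge an independent uniform colour in $[m]$, and let $A_a$ be the adjacency matrix of colour $a$. By Poisson thinning, the matrices
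$$B_a:=\frac m{\sqrt{c_n}}\Big(A_a-\frac{c_n}{mn}\mathbf 1\mathbf 1^\top\Big)=\lambda_n\bar v\bar v^\top+Z_a$$
are independent and identically distributed, and the noise matrices $Z_a$ are centred. With $D=\operatorname{diag}(v)$ and $\varepsilon=\lambda_n/\sqrt{c_n}\in[-1,1]$, their covariance is
$$\mathbb E\,Z_{ij}Z_{i'j'}=\frac mn\sum_{e\in\{0,1\}}\varepsilon^e\big((D^e)_{ii'}(D^e)_{jj'}+(D^e)_{ij'}(D^e)_{ji'}\big). \tag{14}$$
This includes the diagonal entries.

### B.2 The estimator

Write $(m)_t=m(m-1)\cdots(m-t+1)$ and set
$$T=\frac1{(m)_t}\sum_{a_1,\dots,a_t\ \text{distinct}}KB_{a_1}KB_{a_2}\cdots KB_{a_t}K .$$
For $I\subseteq[m]$, define $Y_\emptyset=K$ and $Y_I=\sum_{a\in I}Y_{I\setminus\{a\}}B_aK$. Then $(m)_tT=\sum_{|I|=t}Y_I$. So $T$ can be computed in $O(2^mmn^3)$ operations, which is polynomial in $n$.

Let $\bar T=T/(\lambda_n\gamma)^t$. Expanding each $B_a$ gives $\bar T=\sum_{S\subseteq[t]}\bar T_S$, where $\bar T_S$ has noise matrices at the positions in $S$ and $\lambda_n\bar v\bar v^\top$ elsewhere. In particular,
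$$\bar T_\emptyset=\gamma^{-1}K\bar v\bar v^\top K,\qquad \bar v^\top\bar T_\emptyset\bar v=\gamma,\qquad\|\bar T_\emptyset\|_F\le M^3 .$$

### B.3 Second moments

**Lemma B.1.** *Let $S\ne\emptyset$ have $j$ elements and $s$ maximal intervals, and put $f=|S\cap\{1,t\}|$. For large $n$,*
$$\mathbb E\|\bar T_S\|_F^2\le(Cj)^s\varrho^j\,n^{f-s},\qquad \mathbb E(\bar v^\top\bar T_S\bar v)^2\le(Cj)^s\varrho^j\,n^{-s}.$$

*Proof.* For large $n$, (5) gives
$$\tau+\zeta\le\bar\tau:=\frac{(\lambda_n\gamma)^2}{1+\delta/2},\qquad\text{and}\qquad\bar\tau\ge1/C .$$

*Removing the signal.* A maximal interval of $[t]\setminus S$ of length $q$ collapses to $\lambda_n^q\gamma^{q-1}\bar v\bar v^\top$. There are at most $s+1$ such intervals. Let $\Pi(Z_1,\dots,Z_j)$ be the product obtained by replacing each of them by $\bar v\bar v^\top$. Products that use different sets of colours are orthogonal, so
$$\mathbb E\|\bar T_S\|_F^2\le\frac{M^{2s+2}}{(\lambda_n\gamma)^{2j}\,(m)_j}\sum_{\pi}\mathbb E\big\langle\Pi(Z_1,\dots,Z_j),\,\Pi(Z_{\pi(1)},\dots,Z_{\pi(j)})\big\rangle_F, \tag{15}$$
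where $\pi$ ranges over the permutations of $[j]$.

*Gluings.* Each noise matrix occurs once in each of the two copies of $\Pi$. Applying (14) to all of them gives a factor $(m/n)^j$, a sum over exponents $e\in\{0,1\}^j$, and a sum over *gluings*. A gluing consists of $\pi$ and, for each noise matrix, one of the two ways of matching its indices across the copies.

For a fixed gluing and fixed $e$, the sum over matrix indices factorises into traces and scalars of the form $\bar v^\top(\cdots)\bar v$. Each is a product of factors $K$ and $D$. If it contains $q$ factors $K$, a trace is at most $nM^q$ and a scalar is at most $M^q$ in absolute value.

Call a factor $K$ *inner* if it stands between two noise matrices. Each copy has $j-s$ inner factors and at most $2s+2$ others. Call an inner factor *paired* if it lies in a trace with exactly two factors $K$, both inner. These two come from different copies. Let $b$ be the number of unpaired inner factors in one copy, which is the same for both.

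*Unpaired factors.* A trace made only of unpaired inner factors alternates between the copies and has at least four such factors. There are therefore at most $b/2$ of these traces.

A factor $K$ adjacent to $\bar v$ belongs to a scalar. Any remaining trace must thus pass through the left or right end, where the Frobenius product joins the copies, and the corresponding position $1$ or $t$ must belong to $S$. There are at most $f$ such traces. Uniformly in $e$, everything except the paired traces contributes at most
$$n^{b/2+f}M^{2b+4s+4}.$$

*Paired factors.* The $j-s-b$ paired factors of the first copy link its noise matrices into $s+b$ chains. A link between matrices with exponents $e,e'$ contributes $\operatorname{tr}(KD^eKD^{e'})$. Its absolute value is at most $n\tau$ if $e=e'$, and equals $n\zeta$ otherwise. Summing over the exponents along each chain, and using $|\varepsilon|\le1$, gives at most
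$$2^{s+b}(n\bar\tau)^{j-s-b}.$$

*Counting.* The unpaired inner factors of the first copy can be chosen in at most $\binom jb$ ways. The first matrix of each chain can be glued in at most $2j$ ways. This determines the gluing of the whole chain, because the two ends of a paired factor are matched to the two ends of one factor in the other copy. So there are at most $\binom jb(2j)^{s+b}$ gluings with a given $b$.

Insert these bounds in (15), and use $m^j/(m)_j\le(1-1/C_0)^{-j}$. We obtain
$$\mathbb E\|\bar T_S\|_F^2\le M^{6s+6}\Big(\frac{4j}{\bar\tau}\Big)^s\varrho^jn^{f-s}\sum_{b\geq0}\binom jb\Big(\frac{4jM^2}{\bar\tau\sqrt n}\Big)^b .$$
The last sum is at most $(1+Cj/\sqrt n)^j\le2$, since $j=O(\log n)$. This proves the first bound.

For $\bar v^\top\bar T_S\bar v$, both ends of each copy are attached to $\bar v$. No trace passes through them, and the same argument applies without the factor $n^f$. ∎

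### B.4 Summation and rounding

We use the triangle inequality in $L^2$. For $S\ne[t]$, the number $r=s-f$ counts the maximal intervals of $S$ that contain neither $1$ nor $t$. The non-empty sets $S$ contribute to $(\mathbb E\|\bar T\|_F^2)^{1/2}$ as follows.

- If $S\ne[t]$ and $r=0$, then $s\le2$, and there are at most $j+1$ such sets of size $j$. They contribute at most $C\sum_{j\geq1}j(j+1)\varrho^{j/2}\le C$.
- For each $r\ge1$ there are at most $t^{2r+2}$ sets. They contribute at most $\sum_{r\ge1}t^{2r+2}(Ct)^{r/2+1}n^{-r/2}=o(1)$.
- The set $S=[t]$ contributes at most $(Ctn\varrho^t)^{1/2}=o(1)$.

Similarly, $\|\bar v^\top\bar T\bar v-\gamma\|_2\le\sum_{s\ge1}t^{2s}(Ct/n)^{s/2}=o(1)$. By Section B.1, the original model (1) therefore satisfies
$$\mathbb E\|\bar T\|_F^2\le C,\qquad\mathbb E(\bar v^\top\bar T\bar v-\gamma)^2=o(1). \tag{16}$$

Draw $\xi\sim\mathcal N(0,I_n)$ and set $y=\sqrt n\,T\xi/|T\xi|$, with $y=0$ if $T\xi=0$. Given $T$, the variable $\bar v^\top\bar T\xi$ is centred Gaussian with variance at least $(\bar v^\top\bar T\bar v)^2$, and $\mathbb E_\xi|\bar T\xi|^2=\|\bar T\|_F^2$. By (16) and $\gamma\ge1/M$, there is a constant $C_1$ such that, with probability at least $1-\delta$,
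$$|\bar v^\top\bar T\xi|\ge1/C_1\qquad\text{and}\qquad|\bar T\xi|\le C_1 .$$
On this event $|y\cdot v|\ge n/C_1^2$.

Let $C_2=2C_1^2$. Clip the entries of $y$ to $[-C_2,C_2]$ and divide by $C_2$ to obtain $\hat v$. Clipping changes $y\cdot v$ by at most $|y|^2/C_2=n/C_2$. Hence $|\hat v\cdot v|\ge n/C_2^2$, which proves Theorem 4.1. ∎

### B.5 Proof of Corollary 4.2

Let $\|K\|\le M$ with $M\ge2$. Choose $\delta\in(0,1/2)$ such that $\lambda^2\tau(1-\delta)^2\ge(1+\delta)^2$ for large $n$.

We have $0\le\gamma\le M$ and $\mathbb E\gamma=\tau\ge1$, so $P(\gamma\ge(1-\delta)\tau)\ge\delta/M$. If $b$ is the vector of diagonal entries of $K^2$, then $\mathbb E\zeta^2=b^\top Kb/n^2\le M^5/n$. For large $n$, with probability at least $\delta/(2M)$, we thus have both $\gamma\ge(1-\delta)\tau$ and $\zeta\le\delta\tau$. On this event Theorem 4.1 applies conditionally on $v$. ∎

## C The sharp threshold

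### C.1 Proof of Theorem 4.4(i)

We check the hypotheses of Theorem 4.1 for the kernel (7).

**Norm.** For unit vectors $b,b'$, the variable $b^\top(X-\mathbb EX)b'$ is a centred $\Lambda$-Lipschitz function of $(z_1,\dots,z_n)$. Also $\|\mathbb EX\|\le\Lambda\sqrt n$. A union bound over $1/4$-nets gives $\|X\|\le C\sqrt n$ with probability $1-o(1)$. On this event, $\|K\|\le1+2\|X\|^2/d\le C$.

**Alignment.** Given $\theta$, the vectors $v_ix_i$ are independent, with mean $\mu=\mathbb E_z[x\operatorname{sign}g]$ and second-moment matrix $\Omega$. In particular $|\mu|^2\le\|\Omega\|\le C$. The statistic
$$\gamma=1+\frac\beta{nd}\sum_{i\ne j}(v_ix_i)\cdot(v_jx_j)$$
has conditional mean $1+\beta(n-1)|\mu|^2/d$. Its conditional variance is at most
$$\frac{4n^3\mu^\top\Omega\mu+2n^2\operatorname{tr}\Omega^2}{n^2d^2}=O(1/n).$$
By Theorem 3.2(b), $\gamma\ge\chi-o_P(1)$.

**Noise level.** We have $(K^2)_{ii}=1+\beta^2d^{-2}\sum_{j\ne i}(x_i\cdot x_j)^2$. Its mean given $x_i$ is $1+\beta^2(n-1)x_i^\top\Omega x_i/d^2$, which tends to $\chi$ in $L^2$ by (8). Its expected conditional variance is at most $n\,\mathbb E(x_1\cdot x_2)^4/d^4=O(1/n)$. Thus $\mathbb E|(K^2)_{ii}-\chi|\to0$. Together with Theorem 3.2(b), this gives
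$$\tau=\chi+o_P(1),\qquad \zeta\le\frac\chi n\Big|\sum_iv_i\Big|+o_P(1)=o_P(1).$$

Choose $\delta\in(0,1)$ with $1+\delta<\lambda^2\chi$. Then (5) holds with probability $1-o(1)$, and Theorem 4.1 applies conditionally on $(\theta,X)$. ∎

### C.2 Proof of Proposition 4.3

Under a reference law $Q$, let $Z$ have its true distribution and let $A$ be an independent Erdős–Rényi graph with edge probability $c/n$. Let $\mathcal L_\theta$ be the likelihood ratio of $(Z,A)$ given $\theta$ with respect to $Q$, and put $\mathcal L=\mathbb E_\theta\mathcal L_\theta$. Independence of the edges gives
$$\mathbb E_Q[\mathcal L_\theta\mathcal L_{\theta'}\mid Z]=\prod_{i<j}\Big(1+\frac{\lambda^2v_iv_jv_i'v_j'}{n-c}\Big)\le Ce^{\lambda^2nR^2/2}.$$

Let $P^*$ be the law under which $(\theta,Z,A)$ follows the model and $\theta'$ is drawn from the posterior given $(Z,A)$. Both $\theta$ and $\theta'$ have the prior as their marginal. The density of $P^*$ with respect to the product of two priors and $Q$ is $\mathcal L_\theta\mathcal L_{\theta'}/\mathcal L$. Moreover, $P^*(\mathcal L<e^{-\eta n})\le e^{-\eta n}$ for every $\eta>0$. Consequently,
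$$P^*(|R|\ge y)\le2P(\theta\notin\mathcal G)+e^{-\eta n}+Ce^{\eta n}\,\mathbb E\Big[1_{\theta,\theta'\in\mathcal G,\ |R|\ge y}\;e^{\lambda^2nR^2/2}\Big],$$
where $\theta,\theta',Z$ are independent in the last expectation.

Split $[y,1]$ into finitely many intervals, apply (6) on each, and let the mesh tend to zero. This bounds the expectation by $\exp(-ny^2(\chi^{-1}-\lambda^2)/2+o(n))$. Taking $\eta$ small gives $P^*(|R|\ge y)\to0$ for each $y>0$, and hence $\mathbb E^*R^2\to0$.

Finally, let $\Gamma=\mathbb E[vv^\top\mid Z,A]$, so that $\mathbb E\|\Gamma\|_F^2=n^2\,\mathbb E^*R^2$. Every estimator satisfies
$$\mathbb E(\hat v\cdot v)^2=\mathbb E\,\hat v^\top\Gamma\hat v\le n\,\mathbb E\|\Gamma\|_F=o(n^2). \qquad∎$$

### C.3 Proof of Theorem 4.4(ii)

We verify (6) with $Z=(z_1,\dots,z_n)$.

**Spectral blocks.** Divide $[0,\Lambda^2]$ into $\lceil\log n\rceil$ intervals of equal length. Let $P_1,\dots,P_J$ be the non-zero spectral projections of $\Sigma$ on these intervals, with ranks $d_j$, and put $\nu_j=\operatorname{tr}(P_j\Sigma)/\operatorname{tr}\Sigma$. Then $\sum_j\nu_j=1$, and by the Cauchy–Schwarz inequality,
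$$\sum_j\frac{\nu_j^2}{d_j}\le\frac{\operatorname{tr}\Sigma^2}{(\operatorname{tr}\Sigma)^2}=\frac{\omega+o(1)}n . \tag{17}$$

Shrink the set $\mathcal G$ of Theorem 3.2 by requiring $\big||P_ju_0|^2-d_j/d\big|\le n^{-1/4}$ for all $j$. The vector $u_0$ is a $\mathcal N(0,I/d)$ vector times a scalar $1+O_P(n^{-1/2})$. Chebyshev's inequality and a union bound show that $P(\theta\in\mathcal G)$ still tends to one.

Let $q_j$ be the cosine between $P_ju_0$ and $P_ju_0'$. Uniformly over $\theta,\theta'\in\mathcal G$,
$$u_0^\top\Sigma u_0'=\sum_j\nu_jq_j+o(1).$$
Put $\phi_j=\arcsin|q_j|$ and $\Phi=\sum_j\nu_j\phi_j$. The function $\arcsin$ is convex on $[0,1]$ and vanishes at zero, so
$$\frac2\pi\arcsin\Big(\kappa^2\sum_j\nu_j|q_j|\Big)\le\beta\,\Phi .$$
Theorem 3.2(a) and the uniform continuity of $\arcsin$ now give, for every $\epsilon>0$,
$$\tfrac1n\log P\big(\theta,\theta'\in\mathcal G,\ |\bar R|>\beta\Phi+\epsilon\big)\to-\infty. \tag{18}$$

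**Angles.** The law of $u_0$ is rotation invariant. The $q_j$ are therefore independent, and $q_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{d_j}$.

For $d_j\ge2$, the variable $1-q_j^2$ has law $\mathrm{Beta}(\frac{d_j-1}2,\frac12)$. Rescaling the Beta integral gives $P(1-q_j^2\le y)\le y^{(d_j-1)/2}$. Since $\cos\phi\le e^{-\phi^2/2}$ on $[0,\pi/2]$ and $e^{\pi^2/8}<4$,
$$P(\phi_j\ge\phi)\le4e^{-d_j\phi^2/2}.$$
This bound also holds for $d_j=1$. Integrating it, for $b\in(0,1)$,
$$\mathbb E\,e^{b\,d_j\phi_j^2/2}\le\frac4{1-b}. \tag{19}$$

**Overlap.** Given $(\theta,\theta')$, the overlap $R$ is an average of $n$ independent signs with mean $\bar R$. By Hoeffding's lemma, $\sqrt n(R-\bar R)$ is sub-Gaussian with variance proxy one, so
$$\mathbb E\big[e^{bn(R-\bar R)^2/2}\mid\theta,\theta'\big]\le(1-b)^{-1/2}. \tag{20}$$

Fix $\omega'>\omega$ and set $V=(R-\bar R)^2+\Phi^2/\omega'$. By (17) and the Cauchy–Schwarz inequality, $n\Phi^2/\omega'\le\sum_jd_j\phi_j^2$ for large $n$. Then (19) and (20) give
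$$\mathbb E\,e^{bnV/2}\le(1-b)^{-1/2}\Big(\frac4{1-b}\Big)^J=e^{o(n)} .$$

For pairs in $\mathcal G$ outside the event in (18),
$$|R|\le|R-\bar R|+\beta\Phi+\epsilon\le\sqrt{(1+\beta^2\omega')V}+\epsilon .$$
Markov's inequality therefore yields, for $0<\epsilon<y$,
$$\limsup_n\tfrac1n\log P\big(\theta,\theta'\in\mathcal G,\ |R|\ge y\big)\le-\frac{b\,(y-\epsilon)^2}{2(1+\beta^2\omega')}.$$
Letting $\epsilon\to0$, $b\to1$ and $\omega'\to\omega$ proves (6) with $\chi=1+\beta^2\omega$. Proposition 4.3 completes the proof. ∎
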